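# Stable Depth and Generalization in Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many examples are needed by ReLU networks that satisfy the conditions of Neyshabur, Bhojanapalli, McAllester and Srebro on the training data. For $N$ weights and $d$ layers, their bound requires about $d^2N$ examples, and the VC bound requires $dN\log N$. We show that the answer is $N\log N$, with the constants of the conditions entering only through the logarithm. This follows from a bound for all ReLU networks, in which depth is replaced by a data-dependent *stable depth*. The bound involves no margin and no smallest pre-activation, and we prove a matching lower bound.

## 1 Introduction

The VC dimension of ReLU networks with $N$ weights and $d$ layers can be of order $dN\log N$ [4]. The factor $d$ arises because each layer can read further digits of the weights below it. Trained networks appear to be far more regular than those that attain this bound. Neyshabur et al. [12] described this regularity by three conditions, checked them on a trained network, and derived from them a generalization bound for a randomly perturbed network.

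How much capacity do these conditions remove? Which of them is responsible? What remains true when some pre-activations are arbitrarily close to zero?

To answer these questions we introduce the stable depth of a network at an input, an integer between $1$ and $d-1$ that is computed from Jacobians and pre-activations. We prove the following.

- Networks of stable depth at most $r$ on the training set have capacity $O(rN\log(N\kappa))$, where $\kappa$ bounds the normalized Jacobians (Theorem 1). The guarantee is for the unperturbed network.
- The conditions of [12] give stable depth at most $2$. If their second or third condition fails in $j$ layers, it is at most $2j+2$ (Corollary 1).
- Both capacity bounds are optimal up to a constant factor, for depths between the order of $r\log(N\kappa)$ and the order of the width (Theorem 2).

The table gives the sample size for generalization error $\epsilon$ under the conditions of [12]. Here $\mu$ is their layer-interaction constant, the other constants are fixed, and activation norms are polynomial in $N$.

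| Result | Predictor | Sample size |
|---|---|---|
| Theorem 1 of [12], as stated | perturbed | $\tilde O(d^2N/(\mu^4\epsilon^4))$ |
| VC bound [4] | original | $O(dN\log N/\epsilon^2)$ |
| Corollary 1 | original | $O(N\log(N/\mu)/\epsilon^2)$ |
| Theorem 2 | original | $\Omega(N\log N/\epsilon^2)$ |

### Notation

A network $\mathbf w=(W_1,\dots,W_d)$, $d\ge2$, has $W_k\in\mathbb R^{h_k\times h_{k-1}}$. We set $N=\sum_kh_kh_{k-1}$ and $h=\max_{k\ge1}h_k$. On input $x_0=x$, the pre-activations are $z_k=W_kx_{k-1}$. For $k<d$ the activations are $x_k=\phi(z_k)=D_kz_k$, where $\phi(t)=\max\{t,0\}$ and $D_k=\mathrm{diag}(1[z_k>0])$. The output is $f_{\mathbf w}(x)=z_d$, and $D_d=I$. For $k<l$, the Jacobian from $x_k$ to $z_l$ is
$$J_{l,k}=W_lD_{l-1}W_{l-1}\cdots D_{k+1}W_{k+1}.$$
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_{2,\infty}$ for the largest row norm.

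The loss is either the $0/1$ loss $1[f[y]\le\max_{y'\ne y}f[y']]$, or a loss with values in $[0,1]$ that is $C_L$-Lipschitz in the output. Its expectation is $L$. Its average over $m$ i.i.d. training examples is $\widehat L$, and $\widehat P$ denotes a fraction of these examples. The letters $c,C$ without subscripts denote positive absolute constants.

## 2 Depth and Capacity Control

In this section we review how depth enters existing bounds. By capacity we mean the sample size needed for a small constant generalization error.

### 2.1 Parameter Counting

Bartlett et al. [4], building on [5, 7, 17], bound the VC dimension by $O(dN\log N)$ and give networks attaining $\Omega(dN\log(N/d))$. Their upper bound splits weight space by signs of polynomials, once for each layer. One can instead cover weight space by small balls [10]. This costs $N$ times the logarithm of a Lipschitz constant, which is again at least of order $dN$ when that constant is exponential in depth. Li and Xu [9] replace the parameter count by an effective dimension of the features. Their unconditional bound depends on the population as well as the sample.

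### 2.2 Norms, Jacobians and Margins

The bounds of [3, 13] contain a product of spectral norms. Arora et al. [2] avoid this product for a compressed network. Nagarajan and Kolter [11] avoid it for the original network, but pay polynomially in depth and in the inverse of the smallest pre-activation. They ask for a guarantee under conditions like those of [12].

Wei and Ma [18] use the all-layer margin, which they bound through Jacobians for smooth activations. Combining their decomposition lemma with a volumetric cover gives capacity about $N\log(1/\text{margin})$. This is another route to a depth-free parameter count when the output margin and all pre-activations are polynomially large, and we claim no new idea in that case. Theorem 1 goes further: it can give $N\log N$ when the all-layer margin is exponentially small (Section 4).

Norm-based bounds can be smaller than $N$ for particular networks, so in general they are incomparable with ours.

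### 2.3 Sharpness

Let $W_0=x$, $D_0=I$ and $\Pi_{a:b}=D_bW_b\cdots D_aW_a$. The conditions of [12] at a unit vector $x$ are:

- $(C1)$: $\|\Pi_{a:b}\|_F\ge\frac{\mu}{\sqrt{h_k}}\|\Pi_{k+1:b}\|_F\|\Pi_{a:k}\|_F$ whenever $0\le a<k<b\le d$.
- $(C2)$: In each layer $k$ and for each $t>0$, at most $C_2th_k$ units have $|z_k[i]|\le t$.
- $(C3)$: In each layer $k$, $h_k\|W_k\|_{2,\infty}^2\le C_3^2\|D_kW_k\|_F^2$.

We may assume $\mu\le1\le C_3$. In [12], $(C2)$ is printed without the absolute value but used with it. The printed version implies ours.

Let $\nu$ add independent $\mathcal N(0,\sigma_k^2)$ noise to the entries of $W_k$, and put $\gamma_k=\sigma_k\sqrt{h_kh_{k-1}}/(\mu^2\|W_k\|_F)$. For small $\gamma_k$, and up to logarithmic factors, Theorem 1 of [12] reads
$$\mathbb E_\nu L(f_{\mathbf w+\nu})-\widehat L(f_{\mathbf w})\lesssim(1+C_2)C_L\frac{\sum_x\|f_{\mathbf w}(x)\|}{m}\sum_k\gamma_k+\sqrt{\frac1m\sum_k\frac{\|W_k\|_F^2}{\sigma_k^2}}.\tag{1}$$
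Taking $\gamma_k$ of order $\epsilon/d$ gives the first row of the table.

The first term of (1) is meant to bound the expected sharpness. It cannot simply be tightened, because it is already too small: units that change sign may all move the output in the same direction.

**Proposition 1.** *For every large even $h$ there are a two-layer network of width $h$, a distribution, a $1$-Lipschitz loss and noise levels $\gamma_1,\gamma_2=O(h^{-1/5})$ with the following properties. Almost surely $\|f_{\mathbf w}(x)\|=1$, and $(C1)$–$(C3)$ hold with $\mu=C_2=1$ and $C_3=\sqrt2$. Yet $\mathbb E_\nu L(f_{\mathbf w+\nu})-\widehat L(f_{\mathbf w})\to1$ as $h\to\infty$, uniformly in $m$.*

The proof, in Appendix A.6, applies to both readings of $(C2)$. Letting $m\to\infty$ shows that (1) fails with a constant independent of the width. We therefore improve the generalization guarantee of [12] by an argument that does not pass through sharpness.

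## 3 Bounding Capacity

A tiny pre-activation is not harmful in itself. What matters, when the Jacobians are bounded, is the number of different orders of magnitude that the pre-activations occupy. The next definition counts them.

**Definition 1.** Fix $\mathbf w$, $x$ and $\kappa\ge1$. A *block* is a set of hidden layers $(a,b]=\{a+1,\dots,b\}$, where $0\le a<b<d$. It is *stable* if $x_a,\dots,x_b$ are nonzero and
$$\|J_{l,k}\|\,\|x_k\|\le\kappa\|x_l\|\qquad\text{for all }a\le k<l\le b.$$
Its *levels* are the nonzero numbers among $|z_k[i]|/\|x_k\|$, $k\in(a,b]$.

A block with one layer costs $1$, whether or not it is stable. A longer stable block costs the least number of intervals $[\tau,N\kappa\tau]$ that cover its levels. Other blocks are not allowed. The *stable depth* $\mathrm{sd}_\kappa(\mathbf w,x)$ is the least total cost of a partition of the hidden layers into blocks.

The stable depth is at most $d-1$ and is nonincreasing in $\kappa$. It does not change when a layer is multiplied by a positive number, and it can be computed by dynamic programming.

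**Theorem 1.** *Fix an architecture, a data distribution and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\mathbf w$, all $\kappa\ge1$, all $B\ge0$ and all integers $r\ge1$,*
$$L(f_{\mathbf w})\le\widehat L(f_{\mathbf w})+\widehat P\big[\mathrm{sd}_\kappa(\mathbf w,x)>r\ \text{ or }\ \|f_{\mathbf w}(x)\|_\infty>B\big]+C\sqrt{\frac{rN\ln\Lambda+\ln(1/\delta)}{m}},$$
*where $\Lambda=N\kappa(1+C_LB)$. For the $0/1$ loss, the condition on $\|f_{\mathbf w}(x)\|_\infty$ is omitted and $\Lambda=N\kappa$.*

With $r=d$ and $\kappa=1$, the theorem recovers the capacity $O(dN\log N)$ of [4]. The conditions of [12] lie at the other extreme.

**Corollary 1.** *Let $\kappa=C_3h(1+C_2R)/\mu^2$. Suppose that at an input $x$ condition $(C1)$ holds, all hidden activations have norm at most $R$, and $(C2)$ and $(C3)$ both hold in all but $j$ hidden layers. Then $\mathrm{sd}_\kappa(\mathbf w,x)\le2j+2$.*

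*Hence, with probability at least $1-\delta$, every network with these properties and with $\|f_{\mathbf w}(x)\|_\infty\le B$ at all training inputs satisfies*
$$L(f_{\mathbf w})-\widehat L(f_{\mathbf w})\le C\sqrt{\frac1m\left((j+1)N\ln\frac{NC_3(1+C_2R)(1+C_LB)}{\mu}+\ln\frac1\delta\right)}.$$

The proof is in Appendix C. The setting of [12] is $j=0$. For $j>0$, the exceptional layers may differ between examples. The parameter $R$ does not appear in [12], but $(C2)$ is not scale invariant, and Section 4 shows that $R$ cannot be omitted.

Since Theorem 1 is uniform in $\mathbf w$, it can also be averaged over any perturbation $\nu$. The result bounds the left side of (1) by the expected sharpness, the expected fraction of exceptional examples, and the same square root. No KL term appears, so the noise can be taken arbitrarily small.

**Proof of Theorem 1.** By homogeneity we may assume that $\mathbf w$ lies in
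$$\mathcal W=\{\mathbf w:\|W_k\|_F\in\{0,1\}\text{ for all }k<d\}.$$
We may also assume $r\le d$. For now, fix $\kappa$, $r$ and $B$.

A *sign scheme of size $q$* starts from the single cell $\mathcal W$ and proceeds in rounds. In each round it splits each cell according to the signs $(+,0,-)$ of at most $q$ polynomials in $\mathbf w$ of degree at most $d$. The polynomials may depend on the cell and its history.

The argument of [4] spends one round on each layer. Our main step is to use fewer rounds by repeatedly guessing the activation pattern of a whole block and correcting the guess. Relating VC dimension to sequential and parallel computation time goes back to [7, 1]. The corrections resemble parallel Newton evaluation of networks [6, 8], although we must recover the pattern exactly.

**Lemma 1.** *For each $x$ there is a sign scheme of size $(N\kappa)^C$ with $14r$ rounds such that, whenever $\mathrm{sd}_\kappa(\mathbf w,x)\le r$, the map $\mathbf w'\mapsto f_{\mathbf w'}(x)$ agrees with a polynomial map of degree at most $d$ on the final cell of $\mathbf w$.*

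The conclusion covers every network in that cell, including unstable ones. This is why no condition on test inputs is needed.

Define $\psi_{\mathbf w}(x,y)$ to be the loss of $\mathbf w$ at $(x,y)$ if the final cell of $\mathbf w$ has this polynomial property and $\|f_{\mathbf w}(x)\|_\infty\le B$. Otherwise let $\psi_{\mathbf w}(x,y)=1$. For the $0/1$ loss, omit the condition involving $B$.

**Lemma 2.** *On any finite sample and for $0<\epsilon<1/2$, if $P$ functions $\psi_{\mathbf w}$ are pairwise more than $2\epsilon$ apart in empirical $L_2$ distance, then $\ln P\le CrN\ln(\Lambda/\epsilon)$.*

Let $\ell_{\mathbf w}$ be the loss. Let $\ell^+_{\mathbf w}$ equal $1$ on the exceptional examples of the theorem and $\ell_{\mathbf w}$ elsewhere. By Lemma 1,
$$\ell_{\mathbf w}\le\psi_{\mathbf w}\le\ell^+_{\mathbf w}.$$
Write $Z_1,\dots,Z_m$ for the sample and $Z'_1,\dots,Z'_m$ for an independent copy. The quantity $\Phi=\sup_{\mathbf w}[L(f_{\mathbf w})-\frac1m\sum_i\ell^+_{\mathbf w}(Z_i)]$ satisfies
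$$\mathbb E\Phi\le\mathbb E\sup_{\mathbf w}\frac1m\sum_i\big[\ell_{\mathbf w}(Z_i')-\ell^+_{\mathbf w}(Z_i)\big].$$
Swapping $Z_i$ and $Z_i'$ according to independent uniform signs $s_i$ preserves the right side. Conditionally on the $2m$ examples, the average over swaps is at most
$$\mathbb E_s\sup_{\mathbf w}\frac1m\sum_is_i\big[\psi_{\mathbf w}(Z'_i)-\psi_{\mathbf w}(Z_i)\big]\le C\sqrt{\frac{rN\ln\Lambda}{m}},$$
by Lemma 2 and Dudley's inequality. We use $\psi$ only on a fixed finite set, so the schemes need not be chosen measurably in $x$.

One example changes $\Phi$ by at most $1/m$. McDiarmid's inequality therefore proves the theorem for fixed $\kappa,r,B$.

Finally, apply this for each $r$ with $\kappa=2^i$ and $1+C_LB=2^j$, $i,j\ge0$, at confidence $\delta2^{-(r+i+j+2)}$. Rounding $\kappa$ and $B$ upward only shrinks the exceptional set, and $r+i+j+2=O(rN\ln\Lambda)$. A union bound completes the proof. ∎

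## 4 Tightness

We now show that a network can store $\beta$ labels per weight, up to a constant factor, while satisfying $(C1)$ and $(C3)$ with absolute constants.

**Theorem 2.** *Let $\beta\ge1$ be an integer with $C(\beta+\ln h)\le d\le h/8$, and let $h_0=\dots=h_{d-1}=h$ and $h_d=2$. There is a set of $V\ge c\beta N$ unit vectors such that every labeling $y(\cdot)\in\{\pm1\}$ of it is realized by a network with $f_{\mathbf w}(x)=(y(x),-y(x))$. At every point of the set, this network has the following properties.*

1. *Conditions $(C1)$–$(C3)$ hold with $\mu=c$, $C_2=C(1+4^\beta/\sqrt h)$ and $C_3=C$. Also $\|x_k\|\le C\sqrt h$.*
2. *The block $(0,d-1]$ is stable for $\kappa\ge C\sqrt h$, and the ratio of any two of its levels is at most $C4^\beta h$.*

*For uniform inputs on this set, independent uniform labels and $m\ge V$, these networks satisfy $\mathbb E\sup_{\mathbf w}(L-\widehat L)\ge\frac14\sqrt{V/m}$ under the $0/1$ loss.*

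The construction adapts bit extraction [5, 4, 15], using folding maps as in [14]. The additional difficulty is to read and amplify a digit without creating a large Jacobian. Three choices of $\beta$ are of interest.

- **$\beta=\lfloor\frac14\log_2h\rfloor$.** All three conditions hold with absolute constants, and $V\ge cN\ln N$. Thus Corollary 1 is tight in the setting of [12].
- **$\beta=\lfloor\frac r4\ln(N\kappa)\rfloor$.** The ratio of levels is at most $(N\kappa)^r$, so $\mathrm{sd}_\kappa\le r$. Thus Theorem 1 is tight whenever $\kappa\ge C\sqrt h$ and $Cr\ln(N\kappa)\le d\le h/8$.
- **$\beta=\lfloor cd\rfloor$.** Conditions $(C1)$ and $(C3)$ alone allow capacity $\Omega(dN)$. Multiplying $W_1$ by a large number and dividing $W_d$ by it makes $C_2$ an absolute constant as well. Hence $R$ is needed in Corollary 1.

To compare with perturbation arguments, take the networks of the first case and add two chains, each with one unit per hidden layer. Give each chain zero input weights and links of weight $2$, and connect one chain to each output. The function and the levels are unchanged, and the stable depth is $1$ for $\kappa=C\sqrt h$.

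A change of $O(\sqrt h\,2^{-d})$ in a single weight now reverses any given prediction. Covering at that resolution gives capacity no better than order $dN$, whereas Theorem 1 still gives $O(N\log N)$.

## 5 Conclusion

Under the conditions of [12], the capacity of a ReLU network is of order $N\log N$. More generally, the depth factor in the VC bound can be replaced by the stable depth on the training set.

Like (1), our bounds are informative only when $m$ exceeds $N$. Theorem 2 shows that this is unavoidable for any uniform bound based on $(C1)$–$(C3)$ alone. It remains open whether stable depth can be combined with a norm constraint to reach the overparametrized regime.

## References

[1] C. Alonso and J. Montaña. Vapnik–Chervonenkis dimension of parallel arithmetic computations. *ALT*, 2007.

[2] S. Arora, R. Ge, B. Neyshabur and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. *ICML*, 2018.

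[3] P. Bartlett, D. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.

[4] P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

[5] P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

[6] F. Danieli et al. DeepPCR: Parallelizing sequential operations in neural networks. arXiv:2309.16318, 2023.

[7] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[8] X. Gonzalez. Unifying optimization and dynamics to parallelize sequential computation. arXiv:2603.16850, 2026.

[9] S. Li and Y. Xu. Pointwise generalization in deep neural networks. arXiv:2605.18598, 2026.

[10] P. Long and H. Sedghi. Generalization bounds for deep convolutional neural networks. *ICLR*, 2020.

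[11] V. Nagarajan and J. Z. Kolter. Deterministic PAC-Bayesian generalization bounds for deep networks via generalizing noise-resilience. *ICLR*, 2019.

[12] B. Neyshabur, S. Bhojanapalli, D. McAllester and N. Srebro. Exploring generalization in deep learning. arXiv:1706.08947, 2017.

[13] B. Neyshabur, S. Bhojanapalli and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. *ICLR*, 2018.

[14] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[15] G. Vardi, G. Yehudai and O. Shamir. On the optimal memorization power of ReLU neural networks. arXiv:2110.03187, 2021.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

[18] C. Wei and T. Ma. Improved sample complexities for deep networks and robust classification via an all-layer margin. *ICLR*, 2020.

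## A Proofs

### A.1 Proof of Lemma 1

Put $M=N\kappa$ and $K=\lceil50M\rceil$. The depth and the number of hidden units are both at most $N$.

**Tracking.** Call two vectors $p,p'$ *$\eta$-similar* if their entries have the same signs, their absolute values have the same ordering, and
$$\Big|\,|p_i|/|p_j|-|p'_i|/|p'_j|\,\Big|\le\eta\qquad\text{whenever }|p_i|\le|p_j|\ne0.$$

To *track* a vector $p(\mathbf w)$ of at most $N$ polynomials, first query the signs of all $p_i$ and $p_i\pm p_j$. On each resulting cell, every $|p_i|$ is a polynomial and every ratio above lies in $[0,1]$. In each later round, divide the current interval for each ratio into $K$ equal parts, and query $|p_i|-t|p_j|$ at the division points $t$.

This uses at most $3KN^2$ polynomials per round and does not increase degrees. After $n+1$ rounds, the values of $p$ at any two points of a cell are $K^{-n}$-similar.

**The scheme.** Layer $a$ is *solved* on a cell if $x_a$ agrees there with a polynomial map $X_a(\mathbf w)$ of degree at most $a$. Layer $0$ is always solved, and a solved layer stays solved on subcells.

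From the first round, track the vector consisting of $1$ and the entries of $W_1,\dots,W_{d-1}$. At the start of every round, do the following for every solved layer $a\le d-2$.

1. Start tracking $X_a$ and $W_{a+1}X_a$.
2. If possible, choose a *reference* network $\mathbf w^\circ$ in the current cell that has a stable block $(a,b^\circ]$, with $b^\circ$ as large as possible. Let $G_k$ and $x_k^\circ$ be its activation matrices and activations. Define
$$g_{a+1}(\mathbf w)=W_{a+1}X_a(\mathbf w),\qquad g_{k+1}(\mathbf w)=W_{k+1}G_kg_k(\mathbf w),$$
and start tracking $\zeta(\mathbf w)=\big(g_k(\mathbf w)/\|x_k^\circ\|\big)_{a<k\le b^\circ}$.

Tracking is never stopped. In $14r\le14d$ rounds, at most $1+42d^2$ vectors are tracked, so the size of the scheme is at most $(N\kappa)^C$.

We claim that if layer $a$ is solved on the cell of $\mathbf w$, and $(a,b]$ has cost $s$ at $\mathbf w$, then layer $b$ is solved on the cell of $\mathbf w$ after $14s$ more rounds. Summing over an optimal partition then solves layer $d-1$. The output is $W_dX_{d-1}$, which proves the lemma.

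For a block with one layer, one round suffices, since it reveals the signs of $W_{a+1}X_a$. From now on, fix $\mathbf w$ and a longer stable block $(a,b]$, and count rounds from a time at which $a$ is solved. Because $\mathbf w$ belongs to its own cell, a reference always exists and is stable on $(a,b]$.

**Normalization.** For the analysis, multiply the $k$th matrix of *every* network by $c_k=\|x_{k-1}\|/\|x_k\|$, $k\in(a,b]$, where these norms are those of $\mathbf w$. Also divide each network's input to the block by its own norm. This preserves activation patterns and stability. For $\mathbf w$ we now have
$$\|x_k\|=1,\qquad\|J_{l,k}\|\le\kappa,$$
and the levels are the nonzero $|z_u|$, where $u$ ranges over the units of the block.

The vector $\zeta$ is only multiplied by a positive scalar, which does not affect similarity. We may therefore compute both $g_k$ and $x_k^\circ$ in the new normalization.

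Primes refer to a second network $\mathbf w'$, and $\Delta_k=W'_k-W_k$. Call $\mathbf w'$ *$\eta$-close* if $\|x'_a-x_a\|\le\eta$ and $\|\Delta_k\|\le\eta$ throughout the block. Then:
$$\text{after }n+2\text{ rounds, every network in the cell of }\mathbf w\text{ is }K^{-n}\text{-close.}\tag{2}$$

To see this, note that the original weights differ entrywise by at most $K^{-n-1}$. Since the original $W_k$ has Frobenius norm $1$, stability gives $c_k\le\sqrt N\kappa$. Hence $\|\Delta_k\|\le MK^{-n-1}\le K^{-n}$. The two block inputs, each divided by its maximum norm, are within $\sqrt NK^{-n-1}$ of each other and have Euclidean norm at least $1$. Projecting them onto the unit ball normalizes them and does not increase their distance.

**Bins.** For $n\ge1$, call $n$ *empty* if no level lies in $(K^{-n},K^{-n+1}]$, and *occupied* otherwise. Since $K\ge M$, at most $2s$ indices are occupied. Call a pattern $G$ *$n$-accurate* if it agrees with $D$ at every unit of the block with $|z_u|>K^{-n}$.

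The next lemma shows that errors cannot grow across an empty bin. The one after it shows how a guess is improved.

**Lemma 3.** *Let $n$ be empty, and let $\mathbf w'$ be stable on $(a,b]$ and $K^{-n}$-close. Then, within the block:*

*(i) $D'$ is $n$-accurate;*

*(ii) $\frac12\le\|x'_k\|\le\frac32$ and $\|J'_{l,k}\|\le3\kappa$;*

*(iii) the Jacobians formed from the weights of $\mathbf w$ and the pattern $D'$ have norm at most $4\kappa$.*

**Lemma 4.** *Let $n$ and $n'=n+j+1$ be empty, with the $j\ge1$ indices between them occupied, and put $\eta=K^{-j-2}$. Let $\mathbf w^\circ$ and $\mathbf w'$ satisfy (ii) and (iii). Suppose that the pattern $G$ of $\mathbf w^\circ$ is $n$-accurate, that $\mathbf w'$ is $\eta$-close, and that the vectors $\zeta(\mathbf w),\zeta(\mathbf w')$ defined by $\mathbf w^\circ$ are $\eta$-similar on the block. Then $D'$ is $n'$-accurate.*

**Counting rounds.** Let $n_1$ be the first empty index. By (2) and Lemma 3, every reference chosen after $n_1+2$ rounds is $n_1$-accurate and satisfies (ii) and (iii).

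If $n+1$ is empty, an $n$-accurate pattern is already $(n+1)$-accurate. If instead an empty index $n$ is followed by a maximal run of $j$ occupied indices, wait $j+4$ rounds after an $n$-accurate reference is chosen. Tracking and (2) then give the hypotheses of Lemma 4, so the next reference is $(n+j+1)$-accurate.

After the last run, the reference pattern $G$ agrees with $D$ wherever $z_u\ne0$. Consequently $g_k(\mathbf w)=z_k$ and $\phi(g_k(\mathbf w))=G_kg_k(\mathbf w)$ on the block. The second identity depends only on the signs of $g_k$, so one more round makes it true throughout the cell. Induction on $k$ gives $x'_k=G_kg_k(\mathbf w')$ for every $\mathbf w'$ in the cell. Thus layer $b$ is solved.

Since $(n_1-1)+\sum_{\text{runs}}j\le2s$, the number of rounds is at most
$$n_1+2+\sum_{\text{runs}}(j+4)+1\le4+10s\le14s.\qquad∎$$

### A.2 Proof of Lemma 3

Let $\epsilon=K^{-n}$ and $e_k=z'_k-z_k$. Then
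$$e_k=W'_k(x'_{k-1}-x_{k-1})+\Delta_kx_{k-1},\qquad x'_k-x_k=D'_ke_k+(D'_k-D_k)z_k.$$
Suppose that (i) and the bounds on $\|x'_k\|$ hold below layer $l$. Stability of $\mathbf w'$ gives $\|J'_{l,k}\|\le2\kappa\|x'_l\|$. By Lemma 5 of Appendix B,
$$\|e_l\|\le\epsilon+2\kappa\|x'_l\|(N\epsilon+N\epsilon)\le\epsilon+4M\epsilon(1+\|e_l\|).$$
Since $M\epsilon\le1/50$, we get $\|e_l\|\le10M\epsilon\le1/5$. Hence $\frac12\le\|x'_l\|\le\frac32$.

If $D'$ and $D$ disagree at a unit $u$ of layer $l$, then $|z_u|\le|e_u|\le K\epsilon$. Because $n$ is empty, $|z_u|\le\epsilon$. This completes the induction, and stability gives $\|J'_{l,k}\|\le3\kappa$.

Denote the Jacobians in (iii) by $\bar J$. Replacing one matrix at a time gives
$$J'_{l,k}-\bar J_{l,k}=\sum_{i=k+1}^l(J'_{l,i}D'_i)\,\Delta_i\,(D'_{i-1}\bar J_{i-1,k}).$$
Here the left factor is $I$ for $i=l$, and the right factor is $I$ for $i=k+1$. By induction on $l$,
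$$\|\bar J_{l,k}\|\le3\kappa+N\cdot3\kappa\cdot\epsilon\cdot4\kappa\le4\kappa.\qquad∎$$

### A.3 Proof of Lemma 4

Let $\epsilon=K^{-n}$ and $\epsilon'=K^{-n'}$, so that $\eta\epsilon=\epsilon'/K$ and $\eta\le K^{-3}$. Let $T=\{u:|z_u|\le\epsilon\}$. Outside $T$ we have $|z_u|>K\epsilon$ and $G_u=D_u$. Write $g,\zeta$ for values at $\mathbf w$, and $g',\zeta'$ for values at $\mathbf w'$.

**The error of the guess.** Put $y_k=z_k-g_k$, $v_k=x_k-G_kg_k$ and $v_a=0$. Then
$$y_k=W_kv_{k-1},\qquad v_k=G_ky_k+(D_k-G_k)z_k=D_ky_k+(D_k-G_k)g_k.$$
Apply Lemma 5 with the first expression for $v_k$, and use (iii) for $\mathbf w^\circ$. This gives
$$\|y_k\|\le4M\epsilon,\qquad\|v_k\|\le5M\epsilon.\tag{3}$$
Hence $|g_u|\le5M\epsilon$ on $T$. Outside $T$, the number $g_u$ has the sign of $z_u$, and $|g_u|\ge K\epsilon/2$.

Lemma 5 with the second expression gives $\|y_k\|\le M\max_T|g_u|$. Since $n+1$ is occupied, some unit of $T$ has $|z_u|>\epsilon/K$. Therefore $\epsilon/K\le2M\max_T|g_u|$. By (ii), the number $\rho=\max_T|\zeta_u|$ satisfies
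$$\frac{\epsilon}{3MK}\le\rho\le10M\epsilon.$$

**Aligning the two networks.** Let $u^*\in T$ attain $\rho$, and set $\lambda=\zeta_{u^*}/\zeta'_{u^*}>0$. On $T$, similarity gives $|\lambda\zeta'_u-\zeta_u|\le\eta\rho$. Thus
$$|\lambda g'_u-g_u|\le15M\eta\epsilon\le\epsilon'\qquad(u\in T).\tag{4}$$
Outside $T$ we have $|\zeta_u|\ge K\epsilon/3\ge\rho$, and similarity gives
$$\frac1{\lambda|\zeta'_u|}\le\frac1{|\zeta_u|}+\frac\eta\rho\le\frac4{K\epsilon}.$$
Consequently
$$\lambda|g'_u|\ge K\epsilon/8>5M\epsilon,\qquad\operatorname{sign}g'_u=\operatorname{sign}z_u\qquad(u\notin T).\tag{5}$$

**Comparing the errors.** Define $y',v'$ for $\mathbf w'$ using the same $G$, and put $e_k=\lambda y'_k-y_k$. Direct substitution gives
$$\begin{aligned}
\lambda z'_k-z_k&=e_k+(\lambda g'_k-g_k),\\
e_k&=W'_k(\lambda v'_{k-1}-v_{k-1})+\Delta_kv_{k-1},\\
\lambda v'_k-v_k&=D'_ke_k+(D'_k-D_k)z_k+(D'_k-G_k)(\lambda g'_k-g_k).
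\end{aligned}$$
By (3), $\|\Delta_kv_{k-1}\|\le5M\eta\epsilon\le\epsilon'$.

Suppose that $D'$ is $n'$-accurate below layer $l$. In those layers $D'-G$ vanishes outside $T$. By this and (4), each of the last two terms in the third identity has entries of absolute value at most $\epsilon'$. Lemma 5 and (ii) yield
$$\|e_l\|\le\epsilon'+3\kappa\cdot3N\epsilon'\le10M\epsilon'.$$

Let $u$ be a unit of layer $l$. If $u\notin T$, then $|\lambda y'_u|\le4M\epsilon+10M\epsilon'\le5M\epsilon$. By (5), $z'_u=g'_u+y'_u$ has the sign of $z_u$.

If $u\in T$ and $D'_u\ne D_u$, then
$$|z_u|\le|\lambda z'_u-z_u|\le11M\epsilon'\le K\epsilon'.$$
Because $n'$ is empty, $|z_u|\le\epsilon'$. This completes the induction. ∎

### A.4 Proof of Lemma 2

Add one round to each scheme, acting only on cells where the output is polynomial. For the $0/1$ loss, query all differences of two outputs. For a Lipschitz loss, compare each output with a grid of $[-B,B]$ that contains both endpoints and has spacing at most $\epsilon/(C_L\sqrt{h_d})$. The size of the scheme is now at most $q=\Lambda^C/\epsilon$, and $\psi_{\mathbf w}(x,y)$ varies by at most $\epsilon$ on each final cell.

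Run the schemes of $n$ examples simultaneously. In each round, each joint cell is split by at most $nq$ polynomials. By Lemma 6, there are at most $(8ednq)^{N(14r+1)}$ final joint cells.

We now use Dudley's subsampling argument. Assume $P\ge2$. Any two of the given functions differ by more than $\epsilon$ on at least a fraction $3\epsilon^2$ of the sample. Draw $n=\lceil\epsilon^{-2}\ln P\rceil$ examples independently from the sample. A given pair is within $\epsilon$ on all of them with probability at most $P^{-3}$. Some draw therefore separates all pairs, and places the $P$ networks in distinct joint cells. It follows that
$$\ln P\le CrN\ln\big(2\Lambda\epsilon^{-3}\ln P\big).$$
Since $rN\le N^2\le\Lambda^2$, solving for $\ln P$ gives the claim. ∎

### A.5 Proof of Theorem 2

Let $p=4^q$ be the largest power of $4$ not exceeding $h/8$. Set $T=d-3\beta-2q-8$, which is at least $d/2$.

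**Inputs.** Points are indexed by $(i,j,t,e)\in[p]\times[p]\times[T]\times[\beta]$, so $V=p^2T\beta\ge c\beta N$. Let $\xi\in\mathbb R^h$ be the all-ones vector plus one-hot codes of $i,j,t,e$, placed in disjoint groups among the first $h/2$ coordinates. The input is $\xi/\|\xi\|$. All $\xi$ have the same norm, so $W_1=\|\xi\|I$ gives $x_1=\xi$.

In later hidden layers, each of the first $h-2p\ge3h/4$ units copies its predecessor. These *copy units* contain the codes and a unit that is always $1$, which supplies all biases. The other $2p$ units are *work units*. Unused work units get pre-activation $-1$.

**Encoding.** For each $(i,j,t)$, put $\theta_{\beta+1}=0$ and $\theta_k=y(i,j,t,k)(3^{-k}+\theta_{k+1})$. Backward induction gives $|\theta_{k+1}|\le3^{-k}/2$. Hence
$$\operatorname{sign}\theta_k=y(i,j,t,k),\qquad\tfrac123^{-k}\le|\theta_k|\le\tfrac12,\qquad\theta_{k+1}=|\theta_k|-3^{-k}.$$
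Let $\Theta_t$ be the $p\times p$ matrix whose $(i,j)$ entry is this $\theta_1$.

**Lookup.** For $t'\in[T]$, layer $t'+1$ has $p$ gates, indexed by $j'$, with pre-activations $2\cdot1[j'=j]+2\cdot1[t'=t]-3$. Exactly one of all these gates is active, and its value is $1$.

There are also $p$ accumulators, equal to $1$ in layer $2$. In layer $t'+2$ they add $p^{-1/2}\Theta_{t'}$ times the vector of preceding gates. In layer $T+2$, accumulator $i'$ equals $1+p^{-1/2}\Theta_t[i',j]$.

Layer $T+3$ has $p$ selectors. The pre-activation of selector $i'$ is accumulator $i'$ plus $3\cdot1[i'=i]-3$, so only selector $i$ is active.

**Extraction.** We store a signed number $v$ as the pair $\phi(v),\phi(-v)$. Layer $T+4$ stores $p^{-1/2}(\sum\text{selectors}-1)=\theta_1/p$. Each of the next $q$ layers doubles it, producing $v_1=\theta_1/\sqrt p$. The next $\beta-1$ layers store
$$v_{k+1}=\phi(v_k)+\phi(-v_k)-3^{-k}/\sqrt p=\theta_{k+1}/\sqrt p.$$
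The layer after the one storing $v_k$ has a gate with pre-activation $v_k+1[k=e]-1$. A register starts at $1$, in the layer of the first such gate, and adds these gates one layer at a time. In layer $T+q+\beta+5$ it equals $1+\phi(v_e)$.

**Amplification.** Let $n=2\beta+q+2$ and $\epsilon_k=2^{k-n}$. The number $u_0=\text{register}-1-\epsilon_0$ satisfies $yu_0\ge\epsilon_0$, where $y$ is the label of the input. For $k=0,\dots,n-1$, the next layer has two units with pre-activations $u_k\pm\epsilon_k/2$. They define
$$u_{k+1}=4\phi(u_k+\epsilon_k/2)-4\phi(u_k-\epsilon_k/2)-2\epsilon_k=y\epsilon_{k+1}.$$
The output layer, whose index is $T+q+\beta+n+6=d$, returns $(u_n,-u_n)=(y,-y)$.

**Conditions $(C2)$ and $(C3)$.** All rows of $W_2,\dots,W_d$ have norm $O(1)$, and all pre-activations are $O(1)$. The copy units then give $\|x_k\|=\Theta(\sqrt h)$ in every hidden layer, and $\|D_lJ_{l,k}\|_F^2\ge3h/4$ for $1\le k<l<d$. This proves $(C3)$ in layers $2,\dots,d-1$. In layers $1$ and $d$, the rows have equal norms and $D=I$, so $(C3)$ holds there too.

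In each layer, all but at most three pre-activations have absolute value at least $1/2$. The remaining ones have absolute value at least
$$\min\big\{1/(6p),\ 4^{-\beta}/(8\sqrt p)\big\}.$$
This gives the stated value of $C_2$ and the bound on ratios of levels.

**Condition $(C1)$ and stability.** Fix $k\ge1$ and consider gradients of later pre-activations with respect to $x_k$.

- Copy units, unused units and lookup gates have gradient norm $O(1)$.
- So do accumulators and selectors. An accumulator's gradient consists of its own coordinate or the constant, at most one row of some $p^{-1/2}\Theta_{t'}$, and the contribution of at most one later active gate.
- The pair in layer $T+4$ has gradient norm $O(1)$. For $k=T+3$ its gradients are weight rows, and for smaller $k$ only one selector contributes.
- Doubling increases the norm by at most $2^q=\sqrt p$ in total. Folding multiplies the gradient by $\pm1$ and adds summable bias terms. The register receives at most one active gate. These gradients, and those of the first amplifier layer, are $O(\sqrt p)$.
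- The two units of an amplifier layer are both active or both inactive. Hence the gradient of $u_i$ cancels from that of $u_{i+1}$. With respect to any layer below these two units, the gradient of $u_{i+1}$ is $y\epsilon_{i+1}$ on the constant unit and zero elsewhere. With respect to their own layer it has norm $\Theta(1)$.

After layer $T+3$, at most four work units per layer are in use. Thus $\|J_{l,k}\|_F=O(\sqrt h)$ for $l<d$, and $\|J_{d,k}\|_F=\Theta(1)$.

So for $a=0$ and for $a\ge2$, the products in $(C1)$ have norm $\Theta(\sqrt h)$ if they end in a hidden layer and $\Theta(1)$ if they end at the output. This proves $(C1)$ with an absolute $\mu$. For $a=1$, the scalar $\|\xi\|$ cancels from both sides and the same estimates apply. These estimates and $W_1=\|\xi\|I$ also give stability of $(0,d-1]$ for $\kappa\ge C\sqrt h$.

**The generalization gap.** Under random labels, each of these networks has $L=1/2$. Let $S_x$ be the sum of the training labels at $x$. The best labeling has $L-\widehat L=\frac1{2m}\sum_x|S_x|$. For $m\ge V$ we have $\mathbb ES_x^2=m/V$ and $\mathbb ES_x^4\le4(m/V)^2$. Hölder's inequality gives
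$$\mathbb E|S_x|\ge(\mathbb ES_x^2)^{3/2}(\mathbb ES_x^4)^{-1/2}\ge\tfrac12\sqrt{m/V}.$$
Summing over $x$ finishes the proof. ∎

### A.6 Proof of Proposition 1

Let $h=2n$ and $h_0=h_2=1$. The input is always $1$, and the loss is $\min\{1,|f-1|\}$. Set
$$W_1=(\tfrac1n,\tfrac2n,\dots,\tfrac nn,\underbrace{1,\dots,1}_{n})^\top,\qquad W_2=(\underbrace{h^{-1/2},\dots,h^{-1/2}}_n,\underbrace{\alpha,\dots,\alpha}_n),$$
where $\alpha=\frac1n-\frac{n+1}{2n\sqrt h}$. Then $f_{\mathbf w}(1)=1$ and $|\alpha|\le h^{-1/2}$. Also $h/2\le\|W_1\|_F^2\le h$ and $1/2\le\|W_2\|_F^2\le1$. These bounds give $(C1)$ with $\mu=1$ and $(C3)$ with $C_3=\sqrt2$. All pre-activations are positive, and at most $nt$ hidden ones lie in $(0,t]$ for $t<1$. Hence $(C2)$ holds with $C_2=1$.

Take $\sigma_1=\sigma=h^{-1/5}$ and $\sigma_2=1/h$, so that $\gamma_1,\gamma_2=O(h^{-1/5})$. For a standard Gaussian $g$,
$$\mathbb E\phi(z+\sigma g)-z=\mathbb E\phi(-z-\sigma g)\ge0.$$
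This quantity is at least $\sigma\Pr[g\le-2]$ for $0<z\le\sigma$, and at most $\sigma e^{-1/(2\sigma^2)}$ for $z=1$. Therefore
$$\mathbb Ef_{\mathbf w+\nu}(1)-1\ge ch^{-1/2}\lfloor n\sigma\rfloor\sigma-\sqrt h\,\sigma e^{-1/(2\sigma^2)}=\Omega(h^{1/10}).$$
By independence, the variance of the output is at most $\sigma^2+\sigma_2^2h(1+\sigma^2)=o(1)$. By Chebyshev's inequality, the expected perturbed loss tends to $1$. The unperturbed loss is $0$. ∎

## B Supporting Results

**Lemma 5.** *Suppose that $e_k=W_kv_{k-1}+\alpha_k$ and $v_k=G_ke_k+\omega_k$ for $k>a$. Let $J_{l,k}=W_lG_{l-1}\cdots G_{k+1}W_{k+1}$. Then*
$$e_l=\alpha_l+J_{l,a}v_a+\sum_{a<k<l}J_{l,k}(G_k\alpha_k+\omega_k).$$

*Proof.* Iterate $v_k=G_kW_kv_{k-1}+(G_k\alpha_k+\omega_k)$ and substitute into the formula for $e_l$. ∎

**Lemma 6.** *Any $q$ real polynomials of degree at most $d$ in $N$ variables take at most $(8edq)^N$ sign vectors in $\{+,0,-\}^q$.*

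*Proof.* Warren's bound [17], in the form given in [4], states that $q'\ge N$ such polynomials take at most $2(2eq'd/N)^N$ vectors $(1[p_i>0])_i$. Apply it to the given polynomials and their negatives, each repeated $N$ times. ∎

We also used two standard inequalities [16].

- **Dudley's inequality.** For a class of $[0,1]$-valued functions on $m$ points, with empirical $L_2$ packing numbers $P(\epsilon)$,
$$\mathbb E_s\sup_\psi\frac1m\sum_is_i\psi(Z_i)\le\frac C{\sqrt m}\int_0^1\sqrt{\ln P(\epsilon)}\,d\epsilon.$$
- **McDiarmid's inequality.** Suppose a function of $m$ independent variables changes by at most $1/m$ when one variable changes. Then it exceeds its mean by more than $\sqrt{\ln(1/\delta)/(2m)}$ with probability at most $\delta$.

## C Conditions in Corollary 1

Let $(a,b]$, with $a\ge1$, be a block whose layers satisfy $(C2)$ and $(C3)$. We show that it costs $1$.

By $(C2)$, every pre-activation in the block has absolute value at least $1/(C_2h)$. In particular $x_a\ne0$. If $x_k=0$ for some $k$ in the block, then $D_k=0$, and $(C3)$ forces $W_k=0$. This would give $z_k=0$, a contradiction.

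Condition $(C1)$ with left index $0$ states that
$$\|D_lJ_{l,k}\|_F\le\frac{\sqrt h}{\mu}\frac{\|x_l\|}{\|x_k\|}\qquad(1\le k<l<d).$$
For $l$ in the block, $(C3)$ then gives
$$\|W_l\|\le\sqrt{h_l}\,\|W_l\|_{2,\infty}\le C_3\|D_lW_l\|_F\le\frac{C_3\sqrt h}{\mu}\frac{\|x_l\|}{\|x_{l-1}\|}.$$
Since $J_{l,l-1}=W_l$ and $J_{l,k}=W_lD_{l-1}J_{l-1,k}$ for $k<l-1$, the block is stable with constant $C_3h/\mu^2\le\kappa$.

Its levels lie between $1/(C_2hR)$ and $C_3h/\mu^2$. The ratio of these two numbers is at most $h\kappa\le N\kappa$, so one interval covers all levels.

Now make layer $1$ and each of the $j$ exceptional layers a block of its own. The remaining hidden layers form at most $j+1$ blocks of the kind just considered. The total cost is at most $2j+2$, and Theorem 1 gives the stated bound. ∎
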